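# On the radius rule and the probability of finding a global optimum in nonmonotone trust-region approaches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonmonotone techniques are often said to increase the probability of finding a global optimum. This paper proves the claim for a class of rough landscapes and shows that the outcome depends on which ratio updates the radius. The objective is $F(x)+\varepsilon\varphi(x/\varepsilon)$, where $F$ is smooth and satisfies the Polyak–Łojasiewicz inequality. The stationary random field $\varphi$ has finite range and an isotropic gradient of size $\sigma$, subject to two moment bounds. We assume that the dimension $n$ exceeds a constant and that the model matrices are bounded and chosen before the current gradient is seen. The run starts either with a reference value above the objective or where the slope of $F$ dominates the roughness. Then, with probability tending to one as $\varepsilon\to0$, the conventional method with a Zhang–Hager average of large memory $N$ attains and keeps a value at most $\inf F+O(\sigma^2/N)$. The number of iterations it needs is bounded in probability. On an explicit Lipschitz landscape with at least order $\varepsilon^{-n}$ local minimizers, and with a small cap on the radius, the monotone method never gets near the optimum. On the same problem, accepting by the nonmonotone ratio while updating the radius by the monotone one takes $\Omega(1/\varepsilon)$ iterations, whatever the memory.

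*Keywords:* Global optimization, trust-region radius, nonmonotone technique, random landscape.

*AMS Subject Classification 2010:* 90C26, 90C30, 65K05.

## 1 Introduction

A trust-region method uses a ratio of actual to predicted reduction for two decisions: whether to accept a step, and how to change the radius [3]. Nonmonotone methods measure the actual reduction from a reference value built from earlier function values. Grippo et al. in [8] introduced a maximum for this purpose, Zhang and Hager in [16] proposed an average, and Mo et al. in [12] brought the average into the trust-region framework. These trust-region methods conventionally use the nonmonotone ratio for both decisions. Amini and Rashidi in [1] separated the two and reported savings when the monotone ratio controls the radius.

One of the usual motivations for nonmonotonicity, given in both [1] and [16], is a better chance of finding a global optimum. The existing theory does not address it. Analyses of nonmonotone rules [7] and of radius updates [13] give stationarity, which a poor local minimizer also satisfies. Ding et al. in [4], working on direct search, leave open the identification of geometries on which nonmonotone acceptance has a provable advantage. We know of no theorem showing that a standard nonmonotone trust-region method passes through a large family of local minima that traps its monotone counterpart.

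This study proves such a theorem for a smooth trend $F$ covered by fine, isotropic random roughness of slope $\sigma$. The precise assumptions are (H1)–(H3) below, a dimension above a constant, and a condition on the start.

- With memory $N\ge C_*\sigma^2/\delta^2$, the conventional method finds a point where $\|\nabla F\|\le\delta$, although it never sees $\nabla F$ and $\delta$ may be far below $\sigma$. With memory of this order it takes $O(\delta^{-4})$ iterations in the limit of fine roughness (Theorem 1). Under the Polyak–Łojasiewicz inequality it reaches the optimal level up to $O(\sigma^2/N)$ (Corollary 1).
- Where the roughness dominates, a radius governed by the monotone ratio collapses, whatever the memory (Theorem 2). On an explicit landscape, with a capped radius, the success probability is zero for the monotone method and tends to one for the conventional nonmonotone method (Theorem 3 and Corollary 2).
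- The memory requirement of Theorem 1 has the best order that can hold uniformly in the dimension (Theorem 4).

The closest earlier idea is due to Kong and Tao [11], who showed that microscopic gradients can act like noise in gradient descent with a large fixed step. Here the step depends on that noise through rejections, and the difficulty is to show that it does not shrink to the scale of the roughness. Noise-tolerant trust-region methods [2, 14] relax the ratio by a known error bound, and their guarantees do not go below the order of the gradient error. Implicit filtering [6] and randomized smoothing [9] do handle rough objectives, by replacing the gradient with difference estimates. The method studied here uses the true gradient and is not told the scale of the roughness.

The paper is organized as follows. Section 2 describes the algorithms and the landscapes. Section 3 proves the main theorem. Section 4 compares the radius rules, and Section 5 concludes.

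## 2 Algorithmic framework

We consider the problem

$$\text{Minimize } f(x)=F(x)+\varepsilon\varphi(x/\varepsilon),\qquad x\in\mathbb R^n, \tag{1}$$

where $\varepsilon>0$ is small. The random function $\varphi$ is drawn once, before the run, and the algorithm is deterministic. The perturbation has small values, but its gradient does not become small with $\varepsilon$.

Let $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A trial step $d$ with radius $\Delta$ is a global solution of

$$\text{Minimize } m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd,\quad\text{subject to }\|d\|\le\Delta. \tag{2}$$

Put $P=m_k(0)-m_k(d)$ and $D=f_k-f(x_k+d)$. The monotone and nonmonotone ratios are

$$\rho=\frac DP,\qquad \hat\rho=\frac{A_k-f(x_k+d)}{P}. \tag{3}$$

The reference value is the average of Zhang and Hager,

$$Q_{k+1}=\eta Q_k+1,\qquad A_{k+1}=\frac{\eta Q_kA_k+f_{k+1}}{Q_{k+1}},\qquad Q_0=1. \tag{4}$$

We call $N=1/(1-\eta)\in[1,\infty]$ the memory. Note that $Q_k\le\min\{N,k+1\}$.

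**Algorithm 1: Trust-region framework with two ratios**

**Input:** $x_0$, $0<\Delta_0\le\Delta_{\max}\le\infty$ with $\Delta_0$ finite, $\eta\in[0,1]$, $G_0\ge0$, $0<\mu_1<\mu_2<1$ and $0<\gamma_1<1<\gamma_2$. Set $A_0=f_0+G_0$. For $k=0,1,\dots$:

**Step 1:** Choose a symmetric $B_k$, then compute $g_k$. Set $\Delta\leftarrow\Delta_k$.

**Step 2:** Solve (2) and compute the ratios (3).

**Step 3:** {Acceptance} If $\hat\rho<\mu_1$, set $\Delta\leftarrow\gamma_1\|d\|$ and go to Step 2. Otherwise set $x_{k+1}=x_k+d$.

**Step 4:** {Radius update} With $\bar\rho$ equal to one of the two ratios, set

$$\Delta_{k+1}=\begin{cases}\min\{\Delta_{\max},\max\{\Delta,\gamma_2\|d\|\}\},&\bar\rho\ge\mu_2,\\ \Delta,&\mu_1\le\bar\rho<\mu_2,\\ \gamma_1\|d\|,&\bar\rho<\mu_1.\end{cases}$$

**Step 5:** Update $Q_k$ and $A_k$ by (4).

If $g_k=0$ or the inner cycle does not end, the sequence stays at $x_k$.

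**Remark 1.** Following [1], we call the algorithm NTRM when $\bar\rho=\hat\rho$ and NTRM-1 when $\bar\rho=\rho$. The case $\eta=G_0=0$ is the traditional monotone method, TTR. Our NTRM-1 follows the description in the text of [1]. Its printed pseudocode also rejects every step with $\rho<\mu_1$, and under that reading it coincides with TTR. The usual initialization is $G_0=0$.

**Definition 1.** The gaps before and after step $k$ are $G_k=A_k-f_k$ and $H_k=A_k-f_{k+1}$.

For the accepted step, (3) and (4) give

$$H_k=G_k+D\ge\mu_1P,\qquad Q_{k+1}G_{k+1}=\eta Q_kH_k,\qquad A_k-A_{k+1}=\frac{H_k}{Q_{k+1}}. \tag{5}$$

In particular $f_{k+1}\le A_{k+1}\le A_k$.

**Definition 2.** The run with limits $(K,\zeta)$ is stopped after $K$ iterations, or as soon as a trial step shorter than $\zeta$ is generated.

**Example 1.** Let $\varphi$ be white noise convolved with a nonzero radial $C^\infty$ kernel whose support has diameter less than one. This is a smooth Gaussian field. Its gradient $\nabla\varphi(0)$ is independent of $\varphi(0)$ and has covariance $(\sigma^2/n)I$ for some $\sigma>0$.

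**Example 2.** Take a Poisson process of unit intensity on $\mathbb R^n\times(0,\infty)$ and regard the last coordinate as a mark. Let $\Pi\subset\mathbb R^n$ consist of the points that have the smallest mark in some open ball of radius $1/7$. The set $\Pi$ is locally finite and meets every such ball. Put

$$\varphi(x)=\sigma\operatorname{dist}(x,\Pi),$$

a variant of Worley's cellular function [15]. Then $0\le\varphi\le\sigma$, and $\|\nabla\varphi\|=\sigma$ wherever the gradient exists. The law of $\varphi$ is invariant under rigid motions, and $\varphi(x)$ depends only on the marked points within $3/7$ of $x$.

Every point of $\varepsilon\Pi$ at which $\|\nabla F\|<\sigma$ is a strict local minimizer of $f$. A fixed ball on which $\|\nabla F\|<\sigma$ therefore contains at least order $\varepsilon^{-n}$ of them.

## 3 Global optimization properties

This section shows that NTRM minimizes the trend $F$ in spite of the local minimizers of $f$. We use the following assumptions.

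**(H1)** $F$ has a finite infimum $F_*$, and $\nabla F$ is Lipschitz continuous with constant $L>0$.

**(H2)** $\varphi$ is a stationary random field with locally Lipschitz paths. Its restrictions to open sets at distance at least one are independent. Given $\varphi(0)$, the vector $\nabla\varphi(0)$ has a rotation-invariant law, and for some constants $\sigma,\sigma_0>0$,

$$\mathbb E\big[\|\nabla\varphi(0)\|^2\mid\varphi(0)\big]\le\sigma^2,\qquad \mathbb E\big[\|\nabla\varphi(0)\|^{-2}\mid\varphi(0)\big]\le\sigma_0^{-2}.$$

**(H3)** $\|B_k\|\le\kappa$, with $\kappa$ independent of $\varepsilon$. The matrix $B_k$ is a measurable function of the information obtained before $g_k$, and the solution of (2) is selected measurably from the available information.

Jensen's inequality gives $\sigma_0\le\sigma$. By stationarity and Rademacher's theorem, $\varphi$ is almost surely differentiable at any fixed point. At points of nondifferentiability we let $\nabla\varphi$ be a fixed vector of norm $\sigma$.

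Example 1 satisfies (H2) with $\sigma_0^2=\sigma^2(n-2)/n$ for $n\ge3$, and Example 2 with $\sigma_0=\sigma$. Assumption (H3) allows linear models, fixed matrices, and bounded quasi-Newton matrices whose update is delayed by one iteration.

Fix $\delta\in(0,\sigma]$ and put $M=L+\kappa+\delta/\Delta_{\max}$. The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $\mu_1,\mu_2,\gamma_1,\gamma_2$. Within iteration $k$ we write

$$a=\nabla F(x_k),\quad \xi=g_k-a,\quad \alpha=\|a\|,\quad r=\|\xi\|,\quad s=a^T\xi,\quad \tau^2=\alpha^2+r^2,\quad t=t_k=\|g_k\|.$$

Thus $a^Tg_k=\alpha^2+s$ and $t^2=\tau^2+2s\le2\tau^2$. If $n\ge4$ and $\xi$ is uniform on the sphere of radius $r$, then

$$\mathbb Es=0,\qquad \mathbb Es^2=\frac{\alpha^2r^2}{n},\qquad \mathbb Et^{-2}\le\frac1{\max\{\alpha,r\}^2}\le\frac2{\tau^2}. \tag{6}$$

The last bound follows from Jensen's inequality and Newton's identity $\mathbb Et^{2-n}=\max\{\alpha,r\}^{2-n}$.

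Call a trial step *accurate* if $|D+a^Td|\le L\|d\|^2$. We first record the basic estimates for one trial step.

**Lemma 1.** *Suppose that (H3) holds and $t>0$. A trial step with radius $\Delta$ satisfies*

$$P\ge\tfrac12t\min\{\Delta,t/M\},\qquad |P-t\Delta|\le\tfrac12\kappa\Delta^2,\qquad M\|d\|\ge t\ \text{ if }\|d\|<\Delta. \tag{7}$$

*If it is accurate, then, with $e(\Delta)=\alpha\sqrt{2M\Delta/t}+M\Delta$,*

$$|D|\le(\alpha+L\|d\|)\|d\|,\qquad P+|D|\le(\alpha+t+M\|d\|)\|d\|, \tag{8}$$

$$|P-t\Delta|+\Big|D-\Delta\frac{\alpha^2+s}{t}\Big|\le\Delta\,e(\Delta). \tag{9}$$

*Proof.* The first inequality is the Cauchy decrease. Comparison with $-\Delta g_k/t$ gives $P\ge t\Delta-\kappa\Delta^2/2$, while $P\le t\|d\|+\kappa\|d\|^2/2$. An interior solution satisfies $B_kd=-g_k$. This proves (7) and (8).

The lower bound on $P$ also gives $g_k^Td\le-t\Delta+\kappa\Delta^2$. Hence $\|d+\Delta g_k/t\|^2\le2\kappa\Delta^3/t$, which yields (9). □

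Next we show that steps much longer than $\varepsilon$ meet independent parts of the landscape. Stopping a path before it returns to explored ground is a familiar device in the study of random media; see [10].

Fix $\zeta>0$. Call a trial step *regular* if

- (a) $\|d\|\ge\zeta$;
- (b) $x_k+d$ is farther than $2\varepsilon$ from all earlier evaluation points;
- (c) $|f-F|\le L\zeta^2/4$ at $x_k+d$.

Let $\mathcal R_k$ be the event that the bound in (c) holds at $x_0$ and that iterations $0,\dots,k-1$ are completed using only regular trial steps. On $\mathcal R_k$, regular trial steps of iteration $k$ are accurate, by (H1). Let $\mathcal F_k$ be the information available just before $g_k$ is computed.

**Lemma 2.** *Suppose that (H1)–(H3) hold and $n\ge4$. Every version of Algorithm 1 has the following properties.*

*(i) On $\mathcal R_k$, the conditional law of $\xi$ given $\mathcal F_k$ is rotation invariant, with $\mathbb E[r^2\mid\mathcal F_k]\le\sigma^2$ and $\mathbb E[t^{-2}\mid\mathcal F_k]\le\mathbb E[r^{-2}\mid\mathcal F_k]\le\sigma_0^{-2}$.*

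*(ii) Fix $K$ and $\zeta$. As $\varepsilon\to0$, we have $\mathbb P(\mathcal R_0)\to1$. The probability that $\mathcal R_0$ holds and the first irregular trial step occurs within $K$ iterations and satisfies (a) tends to zero.*

*Proof.* (i) Partition $\mathbb R^n$ into cubes of diameter $\varepsilon/2$. Fix a finite family of cubes and let $U$ be the open $\varepsilon/2$-neighborhood of their union. Consider the event that the first $j$ evaluation points meet exactly these cubes. This event is determined by $\varphi(\cdot/\varepsilon)$ on $U$. On the event, so are the information gathered and the next trial point $y$.

If $y$ satisfies (b), it lies in the open set $\{\operatorname{dist}(\cdot,U)>\varepsilon\}$, where the field is independent of its restriction to $U$. Summing over the countably many families, we find that $(\varphi,\nabla\varphi)(y/\varepsilon)$ is then conditionally distributed as $(\varphi,\nabla\varphi)(0)$. The acceptance of $y$ and the subsequent updates use only the first component of this pair. Now (H2) and (6) give (i).

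(ii) During $K$ iterations the radii are at most $\gamma_2^K\Delta_0$. Hence $\alpha$ and the number of trial steps satisfying (a) are bounded independently of $\varepsilon$. A point satisfying (b) violates (c) with conditional probability $\mathbb P(|\varphi(0)|>L\zeta^2/(4\varepsilon))$, which tends to zero. The same holds for $x_0$.

It remains to consider (b). The point $x_k$ and the trial points of iteration $k$ that satisfy (a) are at least $(1-\gamma_1)\zeta$ apart. Let $x_k+v$ be an evaluation point from an earlier iteration, and suppose that $\|d-v\|\le2\varepsilon$. The optimality condition for (2) is $(B_k+\nu I)d=-g_k$ with $\nu\ge0$ [3], and (a) gives $\nu\le\kappa+t/\zeta$. Therefore $\xi$ lies within

$$h=2\varepsilon\big(2\kappa+(\alpha+r)/\zeta\big)$$

of the line $-a-B_kv+\mathbb Rv$, which is $\mathcal F_k$-measurable by (H3).

A coordinate of a uniform unit vector has a bounded density. Given $r$, the probability of this event is thus at most a dimensional constant times $h/r$. By (i), its expectation is $O(\varepsilon)$. A union bound completes the proof. □

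The following lemma is the central estimate. By (3), $G_k/H_k=1-\rho/\hat\rho$. We show that the trend gives $\rho/\hat\rho$ a positive mean, up to curvature terms. This remains true when almost half of the directions are uphill, and although the accepted radius depends on the direction.

**Lemma 3.** *There is $n_0\ge4$, depending only on $\mu_1$ and $\gamma_1$, with the following property. Suppose that (H3) holds and $n\ge n_0$. Fix $x_k$, $\Delta_k$, $G=G_k>0$ and $r>0$, and put $b=\min\{1,\tau\Delta_k/G\}$. Then there is a function $\Phi\ge0$ on the sphere $\|\xi\|=r$, with mean at most $1-c_1b\alpha^2/\tau^2$, such that*

$$\frac G{H_k}\le\Phi(\xi)+\frac{CMG}{t^2}+2\cdot\mathbf 1\{M\Delta_k\ge t\} \tag{10}$$

*whenever iteration $k$ is completed using only accurate trial steps.*

*Proof.* Write $H=H_k$ and let $\Delta$ be the accepted radius. We use two small constants,

$$\omega\le\min\{\mu_1/18,(1-\mu_1)/4\},\qquad \omega'\le\min\{\omega,\gamma_1\}.$$

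The constant $\omega$ is fixed in Case 2, then $\omega'$ in Case 1, and finally $n_0$.

If $M\Delta\ge\omega't$, then (5) and (7) give $H\ge\mu_1\omega't^2/(2M)$, and (10) holds for any $\Phi\ge0$. So assume that $M\Delta<\omega't$. Then $\|d\|=\Delta$ and

$$H\ge\mu_1t\Delta/2. \tag{11}$$

Either $\Delta=\Delta_k$, or a step of length $\Delta/\gamma_1$ has just been rejected. In the latter case (8) gives $G<(\alpha+2t)\Delta/\gamma_1\le4\tau\Delta/\gamma_1$. In both cases,

$$\tau\Delta/G\ge\gamma_1b/4. \tag{12}$$

**Case 1.** ($\alpha\ge\omega\tau$) Choose $\omega'$ so small that $M\Delta<\omega't$ implies $e(\Delta)\le\omega^2\tau/6$. If $s\ge-\alpha^2/2$, then $(\alpha^2+s)/t\ge\omega^2\tau/3$. By (9) and (12), $D\ge cbG$ with $c=\omega^2\gamma_1/24$. Hence $G/H\le1-cb/2$.

For arbitrary $s$, (8) gives $|D|\le3\tau\Delta$. By (11), $|D|/H\le6\tau/(\mu_1t)$, and so $G/H\le8\tau/(\mu_1t)$. We also have $|D|/H\le(3\tau\Delta_k/G)(G/H)$. Together these bounds give

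$$G/H\le1+24b\tau/(\mu_1t).$$

We may therefore take

$$\Phi=1-\frac{cb}2+\frac{25b\tau}{\mu_1t}\,\mathbf 1\{s<-\alpha^2/2\}.$$

By (6) and Chebyshev's inequality, the last event has probability at most $4/(n\omega^2)$. By the Cauchy–Schwarz inequality and (6), the last term has mean at most $Cb/\sqrt n$. For large $n$ we obtain $\mathbb E\Phi\le1-cb/4$, which suffices because $\alpha\le\tau$.

**Case 2.** ($\alpha<\omega\tau$) In this case $C'$ denotes constants that depend only on $\mu_1$ and $\gamma_1$, and not on $\omega$ or $\omega'$.

We have $t\ge\tau/2$ and $|s|\le\omega\tau^2$. By (8) and (11), $|D|\le3\omega t\Delta\le H/3$. Consequently

$$|D|\le G/2,\qquad G/H\le2,\qquad \tau\Delta/G\le6b/\mu_1. \tag{13}$$

If $M\Delta_k\ge t$, the last term of (10) suffices. Otherwise, by (7), all trial steps lie on the boundary, and their radii belong to the grid $\{\gamma_1^j\Delta_k:j\ge0\}$. Put

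$$\bar e=\frac{\omega\alpha^2}{\tau}+\frac{MG}{\omega\tau}.$$

By (13) and the arithmetic–geometric mean inequality, $e(\Delta)\le e(\Delta/\gamma_1)\le C'\bar e$.

A trial step is accepted exactly when $\mu_1P-D\le G$. For a trial radius $\Delta'\in\{\Delta,\Delta/\gamma_1\}$, (9) gives

$$|\mu_1P-D-\Delta'q(s)|\le C'\bar e\Delta',\qquad q(s)=\mu_1t-\frac{\alpha^2+s}t,\qquad t=\sqrt{\tau^2+2s}.$$

Here $q(0)\ge\mu_1\tau/2$. For $|s|\le\alpha r$ we have $|\alpha^2+s|\le\alpha t\le2\omega t^2$, so

$$q'(s)=-\frac{1-\mu_1}t+\frac{\alpha^2+s}{t^3}\le-\frac{1-\mu_1}{4\tau}. \tag{14}$$

Let $\Delta^\circ$ be the largest grid radius with $\Delta^\circ q(0)\le G$. It does not depend on the direction of $\xi$, and $\tau\Delta^\circ/G\le2b/\mu_1$. We compare $\Delta$ with $\Delta^\circ$.

- If $\Delta>\Delta^\circ$, then $\Delta q(0)>G\ge\Delta(q(s)-C'\bar e)$. By (14), $s\ge-C'\tau\bar e$.
- If $\Delta<\Delta^\circ$, then $\Delta'=\Delta/\gamma_1\le\Delta^\circ$ was rejected, so $\Delta'q(0)\le G<\Delta'(q(s)+C'\bar e)$. By (14), $s\le C'\tau\bar e$.

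Thus rejections favor the better directions, up to a small error. In all cases,

$$(\Delta-\Delta^\circ)s\ge-C'bG\bar e. \tag{15}$$

Since $|1/t-1/\tau|\le3|s|/\tau^3$, we have

$$\frac{\alpha^2+s}t\ge\frac{\alpha^2+s}\tau-3\bar e-\frac{3s^2}{\tau^3}.$$

Combining this with (9), (12), (13) and (15) gives

$$\frac DG\ge\frac{\gamma_1b\alpha^2}{4\tau^2}+\frac{\Delta^\circ s}{\tau G}-C'b\Big(\frac{\bar e}\tau+\frac{s^2}{\tau^4}\Big).$$

Moreover, $e(\Delta)\le3\tau$ implies $e(\Delta)^2\le C'\tau\bar e$, and $\alpha^4/\tau^2\le\tau\bar e$. Hence (9) and (13) give

$$(D/G)^2\le C'b(\bar e/\tau+s^2/\tau^4).$$

Apply $1/(1+u)\le1-u+2u^2$, valid for $u\ge-1/2$, to $u=D/G$. We obtain

$$\frac GH\le1-\Big(\frac{\gamma_1}4-C'\omega\Big)\frac{b\alpha^2}{\tau^2}-\frac{\Delta^\circ s}{\tau G}+\frac{C'bs^2}{\tau^4}+\frac{C'MG}{\omega\tau^2}.$$

Fix $\omega$ so that $C'\omega\le\gamma_1/8$. Then (10) holds with

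$$\Phi=1-\frac{\gamma_1b\alpha^2}{8\tau^2}-\frac{\Delta^\circ s}{\tau G}+\frac{C'bs^2}{\tau^4}.$$

This function is nonnegative because $|\Delta^\circ s/(\tau G)|\le2\omega/\mu_1\le1/9$. By (6), its mean is at most $1-(\gamma_1/8-C'/n)b\alpha^2/\tau^2$. Taking $n_0\ge16C'/\gamma_1$ completes the proof. □

The gain in Lemma 3 is small when the radius is small compared with the gap. The nonmonotone ratio corrects this situation by enlarging the radius. To quantify the correction, put

$$\Gamma_k=\sqrt{\sigma^2+\|\nabla F(x_k)\|^2},\qquad S_k=\frac1{\Gamma_k\Delta_k}.$$

**Lemma 4.** *Suppose that (H1) and (H3) hold, $G_k>0$, and iteration $k$ of NTRM is completed using only accurate trial steps. Then, with $c_2=1-\gamma_2^{-1/2}$,*

$$S_{k+1}\le(1-c_2)S_k+\frac{C(1+t/\Gamma_k)}{G_k}+\frac{CM}{\sigma\min\{\sigma,t\}}+\frac1{\sigma\Delta_{\max}}.$$

*Proof.* In NTRM the accepted radius satisfies $\Delta\le\Delta_{k+1}$. If $M\Delta\ge c_2\min\{\sigma,t\}$ or $\Delta_{k+1}=\Delta_{\max}$, one of the last two terms suffices. Otherwise $\|d\|=\Delta$ and

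$$\Gamma_{k+1}\ge\Gamma_k-L\Delta\ge\gamma_2^{-1/2}\Gamma_k.$$

If the first trial step has $\hat\rho\ge\mu_2$, then $\Delta_{k+1}=\gamma_2\Delta_k$, and the first term suffices. If not, some trial step of length at most $\Delta/\gamma_1$ has $\hat\rho<1$. By (8), $G_k\le C(\Gamma_k+t)\Delta$, and the second term suffices. □

We can now state the main result. Let $T$ be the first index with

$$\|\nabla F(x_T)\|\le\delta\qquad\text{and}\qquad G_T\le\delta^2/M,$$

and let $T=\infty$ if there is none. The second condition prevents a later return to high function values. Define

$$\pi(K)=\limsup_{\zeta\to0}\ \limsup_{\varepsilon\to0}\ \mathbb P\big(\text{the run with limits }(K,\zeta)\text{ does not reach }x_T\big).$$

For the run without limits, $\limsup_{\varepsilon\to0}\mathbb P(T>K)\le\pi(K)$. Finally, put

$$W_0=G_0+F(x_0)-F_*,\qquad \Lambda_K=\sum_{k<K}\frac1{Q_k}\ge\max\{K/N,\log K\}.$$

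**Theorem 1.** *There is $C_*$, depending only on $\mu_1,\mu_2,\gamma_1,\gamma_2$, with the following property. Suppose that (H1)–(H3) hold, $n\ge n_0$ and $0<\delta\le\sigma$. Let $\{x_k\}$ be generated by NTRM with $N\ge C_*\sigma^2/\delta^2$.*

*(i) If $G_0>0$, then*

$$\pi(K)\le\frac{C\sigma^2W_0}{\delta^2}\left[\frac{M}{\sigma_0^2\Lambda_K}+\frac1{\Lambda_K^2}\Big(\frac1{G_0}+\frac1{\sigma\Delta_0}\Big)\right]. \tag{16}$$

*(ii) If $G_0=0$, then $\lim_{K\to\infty}\pi(K)\le p_0$, where*

$$p_0=\mathbb P\big(\nabla F(x_0)^Tg_0\le\mu_1\|g_0\|^2\big)$$

*does not depend on $\varepsilon$. If $\mu_1\le1/2$, then $p_0\le\mathbb P(\|\nabla\varphi(0)\|\ge\|\nabla F(x_0)\|)$.*

*Proof.* We prove (i) in three steps and then deduce (ii).

**Step 1.** (A contracting quantity) Put

$$\theta_0=\delta^2/\sigma^2,\qquad J_k=\mathbf 1\{M\Delta_k\ge t_k\}/G_k,\qquad \mathbb E_kX=\mathbb E[X\mathbf 1_{\mathcal R_{k+1}}\mid\mathcal F_k].$$

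We work on $\mathcal R_k\cap\{T>k\}$. By Lemma 2, $\tau\le2\Gamma_k$ with conditional probability at least $3/4$. Since $b/\tau^2$ decreases in $\tau$, its conditional mean is at least

$$\frac3{16\,\Gamma_k^2}\min\Big\{1,\frac1{S_kG_k}\Big\}.$$

If $\alpha>\delta$, then $\alpha^2/\Gamma_k^2\ge\theta_0/2$. If $\alpha\le\delta$, then $T>k$ implies $\theta_0/G_k\le M/\sigma_0^2$. In both cases Lemma 3 yields

$$\mathbb E_k\frac1{H_k}\le\frac1{G_k}-\frac{c_3\theta_0}{G_k}\min\Big\{1,\frac1{S_kG_k}\Big\}+\frac{CM}{\sigma_0^2}+2\mathbb E_kJ_k. \tag{17}$$

The conditional mean of $t$ is at most $\Gamma_k$. Hence Lemma 4 gives, for some $C_2\ge1$,

$$\mathbb E_kS_{k+1}\le(1-c_2)S_k+\frac{C_2}{G_k}+\frac{CM}{\sigma_0^2}+\frac1{\sigma\Delta_{\max}}. \tag{18}$$

Set $\lambda=2C_2/c_2$, $c_4=\min\{1,c_3/(2C_2\lambda)\}$ and

$$V_k=\frac1{G_k}+c_4\theta_0S_k.$$

We add $c_4\theta_0$ times (18) to (17). If $S_kG_k\le\lambda$, the term $c_4\theta_0C_2/G_k$ is at most half the gain in (17). If $S_kG_k>\lambda$, that term is at most $c_2c_4\theta_0S_k/2$, and $V_k\le2S_k$. Also $\theta_0/(\sigma\Delta_{\max})\le M/\sigma_0^2$. Hence, with $\theta=c_5\theta_0$ for a suitable $c_5\le1$,

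$$\mathbb E_k\Big[\frac1{H_k}+c_4\theta_0S_{k+1}\Big]\le(1-\theta)V_k+\frac{CM}{\sigma_0^2}+2\mathbb E_kJ_k. \tag{19}$$

Take $C_*=2/c_5$. Then $\eta\ge1-\theta/2\ge1/2$ and $(1-\theta)/\eta\le1-\theta/2$.

We next bound $J_k$. Clearly $J_0\le V_0$. For $k\ge1$, (5) gives $G_k\ge H_{k-1}/3$, and the radius accepted at iteration $k-1$ is at least $\Delta_k/\gamma_2$. If $M\Delta_k\ge t_k$, then (5) and (7) give $G_k\ge c\min\{t_{k-1},t_k\}^2/M$. By Lemma 2,

$$\mathbb E[J_k;\mathcal R_k]\le CM/\sigma_0^2\qquad(k\ge1).$$

Put $u_k=\mathbb E[V_k;\mathcal R_k,T\ge k]/Q_k$. From (5), (19) and $Q_{k+1}\ge\eta Q_k$, we obtain

$$u_{k+1}\le(1-\theta/2)u_k+\frac{CM}{\sigma_0^2Q_k}+4V_0\mathbf 1\{k=0\}.$$

Summation gives a bound independent of $\varepsilon$ and $\zeta$:

$$\sum_{k<K}u_k\le\frac C{\theta_0}\Big(V_0+\frac{M\Lambda_K}{\sigma_0^2}\Big). \tag{20}$$

**Step 2.** (Long regular runs are unlikely) On $\mathcal R_K$, (5) gives

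$$\sum_{k<K}\frac{G_k}{Q_k}\le G_0+A_0-A_{K-1}\le2W_0+L\zeta^2.$$

Since $V_k\ge1/G_k$, the Cauchy–Schwarz inequality gives $\Lambda_K^2\le(2W_0+L\zeta^2)\sum_{k<K}V_k/Q_k$ on this event. Therefore

$$\mathbb P(\mathcal R_K,\,T\ge K)\le\frac{2W_0+L\zeta^2}{\Lambda_K^2}\sum_{k<K}u_k. \tag{21}$$

**Step 3.** (Irregular steps are unlikely) By Lemma 2(ii), it remains to consider a first irregular trial step that is shorter than $\zeta$ and occurs at an iteration $k<\min\{K,T\}$. This step is interior, or it is a first trial step on the boundary, or it follows a rejected regular step shorter than $\zeta/\gamma_1$. By (7) and (8), these alternatives imply, respectively,

$$t_k\le M\zeta,\qquad \Delta_k<\zeta,\qquad G_k\le(\alpha+t_k+M\zeta/\gamma_1)\zeta/\gamma_1.$$

For fixed $K$, the quantities $\alpha$ and $\Gamma_k$ are bounded. By Lemma 2 and (20), so are the expectations of $t_k^2$, $t_k^{-2}$, $S_k$ and $1/G_k$ over $\mathcal R_k\cap\{T\ge k\}$. By Markov's inequality, each alternative has probability tending to zero with $\zeta$, uniformly in $\varepsilon$. Together with (20) and (21), this proves (16).

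**Step 4.** (The case $G_0=0$) For an integer $j\ge1$, consider the event

$$\mathcal E_j=\{\nabla F(x_0)^Tg_0\ge\mu_1t_0^2+1/j,\ t_0\le j\}.$$

On it, $t_0$ is bounded away from zero. By (9), there is $\Delta_*>0$, independent of $\varepsilon$ and $\zeta$, such that every accurate trial step of iteration 0 with radius at most $\Delta_*$ is accepted.

By (7), the trial steps of that iteration, up to and including a first irregular one, have length at least $\min\{\Delta_0,\gamma_1\Delta_*,\gamma_1t_0/M\}$. So they satisfy (a) when $\zeta$ is small. On $\mathcal E_j\cap\mathcal R_1$, (5) and (7) also bound $G_1$ and $\Delta_1$ from below, independently of $\varepsilon$ and $\zeta$.

Steps 1–3 now apply on $\mathcal E_j$ with all sums starting at $k=1$. They give $\lim_K\pi(K)\le1-\mathbb P(\mathcal E_j)$, which tends to $p_0$ as $j\to\infty$. The last assertion follows from $a^Tg_0-t_0^2/2=(\alpha^2-r^2)/2$. □

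Take $N$ of order $\sigma^2/\delta^2$ and fix the other data. Then (16) makes the failure probability smaller than any given number with $K=O(\delta^{-4})$. This is the order known for the stochastic gradient method with a tuned step [5].

When the trend has no spurious stationary points, we obtain the statement about the global optimum.

**Corollary 1.** *Suppose that the assumptions of Theorem 1 hold, with $G_0>0$ or $p_0=0$. Suppose also that $\|\nabla F\|^2\ge2\beta(F-F_*)$ for some $\beta\in(0,L]$. Then*

$$\lim_{K\to\infty}\ \liminf_{\varepsilon\to0}\ \mathbb P\big(f(x_k)\le F_*+2\delta^2/\beta\ \text{ for all }k\ge K\big)=1.$$

*In particular, a finite memory $N\ge C_*$ gives the tolerance $2C_*\sigma^2/(\beta N)$, and $\eta=1$ gives every positive tolerance.*

*Proof.* The proof of Theorem 1 bounds the probability that $x_T$ is not reached by regular steps within $K$ iterations. When it is reached in this way, all $k\ge T$ satisfy

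$$f(x_k)\le A_T\le F(x_T)+\frac{L\zeta^2}4+\frac{\delta^2}M\le F_*+\frac{3\delta^2}{2\beta}+\frac{L\zeta^2}4.$$

It suffices to take $\zeta$ small. □

For bounded $\varphi$ we have $\inf f=F_*+O(\varepsilon)$, so the tolerance is measured from the global optimal value of (1), up to $O(\varepsilon)$.

## 4 Comparison of the radius rules

In this section we show that nonmonotone acceptance alone does not give Theorem 1. The first result applies to every field satisfying (H2), including the smooth field of Example 1.

**Theorem 2.** *Suppose that (H1)–(H3) hold, $n\ge4$, and $R>0$ satisfies*

$$a_0:=\|\nabla F(x_0)\|+(L+\kappa)R\le\mu_1\sigma_0\sqrt{\frac{1-\gamma_1}{2\gamma_2}}.$$

*Consider TTR, or NTRM-1 with any $\eta$ and $G_0$. For all limits $(K,\zeta)$,*

$$\limsup_{\varepsilon\to0}\mathbb P\big(\text{the run has an iterate with }\|x_k-x_0\|>R\big)\le\frac{2\Delta_0}{(1-\gamma_1)R}.$$

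*Proof.* Put $Z_k=\Delta_k\mathbf 1\{\mathcal R_k,\ \sum_{j<k}\Delta_j\le R\}$. Suppose that $\mathcal R_k$ holds and $\sum_{j\le k}\Delta_j\le R$. By (7) and (8), an accurate step with $\rho\ge\mu_1$ requires

$$\mu_1t\le\alpha+(L+\kappa)\Delta_k\le a_0.$$

By Lemma 2, this has conditional probability at most $a_0^2/(\mu_1\sigma_0)^2\le(1-\gamma_1)/(2\gamma_2)$. For any other regular outcome, $\Delta_{k+1}\le\gamma_1\Delta_k$. Hence $\mathbb EZ_{k+1}\le\frac12(1+\gamma_1)\mathbb EZ_k$, and $\sum_k\mathbb EZ_k\le2\Delta_0/(1-\gamma_1)$.

Leaving the ball by regular steps requires $\sum_kZ_k>R$. Markov's inequality and Lemma 2(ii) complete the proof. □

This bound tends to zero with $\Delta_0$, whereas Theorem 1(i) holds for every $\Delta_0>0$. For Example 2 we can also remove the limits $(K,\zeta)$.

**Theorem 3.** *Let $\varphi$ be as in Example 2 and suppose that (H1) and (H3) hold. Assume that $\|\nabla F(x)\|\le\mu_1\sigma/4$ whenever $\|x-z\|\le3R$, and that*

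$$\|x_0-z\|\ge2R,\qquad \Delta_{\max}\le(1-\gamma_1)R/2,\qquad \kappa\Delta_{\max}\le\sigma/2,\qquad \varepsilon<\mu_1R/4.$$

*Then, almost surely, TTR never enters the ball $\|x-z\|\le R$. For any $\eta$ and $G_0$, NTRM-1 needs at least $\mu_1R/(8\gamma_2\varepsilon)$ iterations to enter it.*

*Proof.* Suppose that $\|x_l-z\|\le R$, and let $j<l$ be the last index with $\|x_j-z\|\ge2R$. The path from $x_j$ to $x_l$ has length at least $R$ and stays within $3R$ of $z$. Along it $t\ge3\sigma/4$. By (7), a step with accepted radius $\Delta$ has $P\ge\sigma\Delta/2$.

For TTR, let $\ell\ge R$ be the sum of the accepted radii on this path. Since $0\le f-F\le\varepsilon\sigma$,

$$\mu_1\sigma\ell/2\le f_j-f_l\le\mu_1\sigma\ell/4+\varepsilon\sigma.$$

Thus $\ell\le4\varepsilon/\mu_1<R$, a contradiction.

For NTRM-1, the same inequality for a single step shows that $\rho\ge\mu_1$ forces $\Delta\le4\varepsilon/\mu_1$. Hence $\Delta_{k+1}\le\max\{\gamma_1\Delta_k,4\gamma_2\varepsilon/\mu_1\}$ for $j\le k<l$. Summing the radii gives

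$$R\le\frac{\Delta_{\max}}{1-\gamma_1}+\frac{4\gamma_2\varepsilon l}{\mu_1},$$

which proves the bound. □

We can now compare the three methods on the same problem, with the same start and the usual initialization.

**Corollary 2.** *Let $n\ge n_0$ and $F(x)=\|x\|^2/2$, and let $\varphi$ be as in Example 2 with $\sigma=1$, so that $0\le\min f\le\varepsilon$. Suppose that (H3) holds, $\mu_1\le1/2$, $G_0=0$ and $\|x_0\|>1$. Put $R=\mu_1/12$ and let $\Delta_{\max}$ be as in Theorem 3. Fix $0<h<R^2/2$. Then, as $\varepsilon\to0$:*

1. *NTRM with $N\ge2C_*/h$ enters and remains in $\{f\le h\}$ with probability tending to one, after a number of iterations that is bounded in probability.*
2. *TTR enters $\{f\le h\}$ with probability zero for all small $\varepsilon$.*
3. *NTRM-1 needs $\Omega(1/\varepsilon)$ iterations to enter $\{f\le h\}$, for every memory.*

*Proof.* Here $p_0=0$, so Corollary 1 applies with $\beta=1$ and $\delta^2=h/2$. Since $f(x)\le h$ implies $\|x\|<R$, Theorem 3 with $z=0$ gives the other claims. □

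Finally, the memory requirement of Theorem 1 cannot be lowered in order by a bound that is independent of the dimension.

**Theorem 4.** *Let $F(x)=\|x\|^2/2$ and $B_k=0$, and let $\varphi$ be as in Example 2. Suppose that*

$$\|x_0\|=2\delta,\qquad 0<\delta\le\sigma/6,\qquad n\ge\sigma^2/\delta^2,\qquad N\le\frac{\mu_1\sigma^2}{96\gamma_2\delta^2}.$$

*Then, for NTRM with any limits $(K,\zeta)$,*

$$\limsup_{\varepsilon\to0}\mathbb P\big(\text{the run reaches }\{\|\nabla F\|\le\delta\}\big)\le\frac1\delta\Big(\Delta_0+\frac{4NG_0}{\mu_1\sigma}\Big).$$

*Proof.* Count an iteration $k<K$ if $\mathcal R_{k+1}$ holds and the path up to $x_k$ is shorter than $\delta$. The counted iterations form an initial segment. Let $\ell$ be their total step length.

While the path is shorter than $\delta$, we have $\alpha\le3\delta$ and $t\ge\sigma/2$. By (5), a counted step $d$ lowers the reference value by at least $\mu_1\sigma\|d\|/(2N)$. By convexity, it lowers $F$ by at most $\Delta_k|\alpha^2+s|/t$. On $\mathcal R_k$, Lemma 2 and (6) give

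$$\mathbb E\big[|\alpha^2+s|/t\mid\mathcal F_k\big]\le\frac2\sigma\Big(9\delta^2+\frac{3\delta\sigma}{\sqrt n}\Big)\le\frac{24\delta^2}\sigma.$$

All steps lie on the boundary, so $\Delta_k\le\gamma_2\|x_k-x_{k-1}\|$ for $k\ge1$. The total decrease of the reference value exceeds that of $F$ by at most $G_0+\varepsilon\sigma$. Therefore

$$\frac{\mu_1\sigma}{2N}\,\mathbb E\ell\le G_0+\varepsilon\sigma+\frac{24\delta^2}\sigma(\Delta_0+\gamma_2\mathbb E\ell).$$

The bound on $N$ gives $\mathbb E\ell\le\Delta_0+4N(G_0+\varepsilon\sigma)/(\mu_1\sigma)$. Reaching the target by regular steps requires $\ell\ge\delta$. Markov's inequality and Lemma 2(ii) complete the proof. □

For small positive $G_0$ and $\Delta_0$, Theorem 4 keeps $\pi(K)$ close to one for every $K$, in contrast with (16).

## 5 Conclusion

On the rough landscapes studied here, the conventional nonmonotone trust-region method does raise the probability of reaching the globally optimal level, in one example from zero to nearly one. The gap between the reference value and the objective accumulates the small mean progress of many steps, and the nonmonotone ratio keeps the radius in proportion to that gap. The larger radii that [1] found wasteful on its test problems are what carry the iterates over the local minima. Updating the radius by the monotone ratio removes this mechanism.

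The results concern the limit of fine roughness and optimality up to a tolerance, and the constant $n_0$ has not been optimized. They do not cover the max-type reference value, the hybrid rule of [1], matrices updated with the current gradient, or deterministic periodic roughness.
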